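# Local Ordinal Embedding of Gaussian Mixtures in Dimension p ≥ 2 Becomes Consistent at (log n)^{1/p+o(1)} Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Local ordinal embedding (LOE) looks for $n$ points in $\mathbb R^p$ with a prescribed unweighted, directed $k$-nearest neighbor graph. Existing consistency statements need $k$ to grow like a power of $n$, and Terada and von Luxburg suggested that a power of $\log n$ should do. We prove this for samples from any continuous density that is positive on all of $\mathbb R^p$, $p\ge2$, and we determine the power. If $k\ge(\log n)^{1/p}\log\log n$ and $k=o(n)$, then with high probability every global optimum of LOE recovers all but $o(n)$ points, up to a similarity and a vanishing error. The exponent $1/p$ is optimal. For any finite mixture of nondegenerate Gaussians and $k\le(\log n)^\beta$ with $\beta<1/p$, with high probability some global optimum shows the sample turned inside out. The assumption on the support cannot be dropped.

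## 1. Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a density $f$ on $\mathbb R^p$. Suppose that we only see, for each $i$, the unordered set $\mathrm{kNN}(i)$ of indices of the $k$ nearest neighbors of $X_i$. Local ordinal embedding (Terada & von Luxburg, 2014) asks for points $Y_1,\dots,Y_n\in\mathbb R^p$ such that

$$j\in \mathrm{kNN}(i),\quad l\notin \mathrm{kNN}(i)\cup\{i\}\quad\Longrightarrow\quad |Y_i-Y_j|<|Y_i-Y_l|. \tag{$\star$}$$

How large must $k$ be before every solution resembles the sample? Terada and von Luxburg state consistency for $k\gg n^{2/(p+2)}(\log n)^{p/(p+2)}$, for densities on a compact convex set. They expect a power of $\log n$ to suffice, and they report good results on a Gaussian mixture with $k\approx2\log n$.

**Consistency with very few neighbors.** Let $p\ge2$ and let $f$ be continuous and positive everywhere. Theorem 1 shows that LOE is consistent when $(\log n)^{1/p}\log\log n\le k=o(n)$. The statement covers all solutions of $(\star)$ at once and allows $o(n)$ exceptional points. If also $k/\log n\to\infty$, the recovery is uniform on bounded sets. Note that $(\log n)^{1/p}$ is far below the order $\log n$ at which nearest neighbor graphs become connected (Balister et al., 2005).

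**The exponent is optimal.** For Gaussian mixtures and $k\le(\log n)^\beta$ with $\beta<1/p$, Theorem 6 constructs an exact solution close to the inverted sample $X_i/|X_i|^2$. The same construction explains our assumption on the support. In the compact setting of the original paper it works for every power of $\log n$.

**Where the exponent comes from.** The following picture guides both proofs. Measure lengths in units of the neighborhood radius. On a typical neighborhood, a solution is a similarity up to an error of about $1/k$. It therefore stays close to one similarity over distances up to about $k$, unless a crack interrupts the graph. A crack enclosing a region of that size must be free of about $k\cdot k^{p-1}$ expected points, and such cracks first appear when $k^p\approx\log n$. If there is one, we can invert the sample about the enclosed region. If there is none, every solution is almost conformal, and a conformal embedding of the whole space is a similarity.

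## 2. Related work

**Ordinal embedding.** Kleindessner & von Luxburg (2014) proved asymptotic uniqueness when all distance comparisons are known. The consistency statement for LOE comes with a proof sketch based on von Luxburg & Alamgir (2013), an argument that Arias-Castro (2017) describes as apparently incomplete. He proves consistency for $k\gg\sqrt{n\log n}$ when the comparisons inside each neighborhood are given as well. Hashimoto et al. (2015) recover density and distances with a random walk estimator, under the same polynomial condition on $k$ as Terada and von Luxburg and an equicontinuity hypothesis. Algorithms for realizing a given graph are studied by Cucuringu & Woodworth (2015) and Schibler et al. (2025).

**Techniques.** The plan of proving local rigidity by compactness and then passing to a conformal limit comes from Rodin & Sullivan (1987) on circle packings. Ivrii & Marković (2019) combine quasiconformal maps with percolation for random triangulations. We pass around defects along straight lines, in the spirit of Chambolle et al. (2016). The greedy selection in Lemma 4 is the device of Kleitman & Winston (1982).

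## 3. Local ordinal embedding

**The problem.** We call a solution of $(\star)$ a *realization*. For a margin $\delta>0$, the LOE objective is

$$\mathrm{Err}_{\rm local}(Y)=\sum_i\sum_{j\in\mathrm{kNN}(i)}\ \sum_{l\notin\mathrm{kNN}(i)\cup\{i\}}\max\{0,\,|Y_i-Y_j|+\delta-|Y_i-Y_l|\}^2 .$$

Almost surely the sample is a realization, and a large dilation of any realization has objective zero. Up to scale, the global optima are therefore exactly the realizations. We measure the worst of them by

$$\Delta_n=\sup_Y\ \inf_S\ \frac1n\sum_{i=1}^n\min\{1,|SY_i-X_i|\},$$

where $Y$ ranges over realizations and $S$ over similarities. We truncate because small components of the graph can be moved arbitrarily far away.

**Notation.** We write $\omega_p$ for the volume of the unit ball, $\lambda(S)$ for the scale factor of $S$, and $B$ for the open ball $B(0,3)$. The uniform probability measure on the sphere of radius $t$ is $\sigma_t$, and $\sigma=\sigma_1$. Positive constants $c,C$ may change from line to line.

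Let $P\subset\mathbb R^p$ be finite, with radii $r:P\to(0,\infty)$. A *copy* of $(P,r)$ is a pair of maps $y:P\to\mathbb R^p$ and $\rho:P\to(0,\infty)$ with

$$|x-x'|\le r(x)\iff|y(x)-y(x')|\le\rho(x)\qquad(x,x'\in P).$$

Every realization gives a copy, where $r(x)$ is the distance to the $k$-th neighbor. A similarity $S$ *moves* a copy to $(Sy,\lambda(S)\rho)$. The *error* at $x$ is $e(x)=|(y(x)-x,\ \rho(x)-r(x))|$.

**Tools.** We use four known results, always with $p\ge2$.

- **(BQ)** A map $\mathbb R^p\to\mathbb R^p$ that preserves distance one is an isometry (Beckman & Quarles, 1953).
- **(SM)** For Schwartz functions $g$, we have $\|\sup_{1/2\le t\le2}|\sigma_t*g|\|_4\le C\|g\|_4$. If $\hat g$ is supported where $2^{j-1}\le|\xi|\le2^{j+1}$, $j\ge1$, the constant improves to $C2^{-cj}$. See Stein (1993, Ch. XI) for $p\ge3$, and Bourgain (1986) and Mockenhaupt et al. (1992) for $p=2$.
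- **(QR)** Let $H_n$ be smooth, locally uniformly bounded maps into $\mathbb R^p$, defined on balls that exhaust $\mathbb R^p$. Suppose that $\|DH_n\|^p\le(1+o(1))\det DH_n$ uniformly. Then a subsequence converges locally uniformly. The limit is holomorphic if $p=2$, and constant or Möbius if $p\ge3$ (Reshetnyak, 1989; Rickman, 1993).
- **(VC)** Take $m$ i.i.d. points with law $Q$ and a class of sets of bounded VC dimension. With probability $1-O(1/m)$, every set $A$ in the class contains between $mQ(A)/2-C\log m$ and $2mQ(A)+C\log m$ points (Boucheron et al., 2005, Theorem 5.1).

## 4. Local ordinal embedding: consistency

**Theorem 1 (Consistency of LOE).** *Let $p\ge2$ and let $f$ be a continuous, everywhere positive density on $\mathbb R^p$. If*

$$k\ge(\log n)^{1/p}\log\log n\qquad\text{and}\qquad k/n\to0,$$

*then $\Delta_n\to0$ in probability. If moreover $k/\log n\to\infty$, then for every $R$,*

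$$\sup_Y\ \inf_S\ \max_{i:\,|X_i|\le R}|SY_i-X_i|\to0\quad\text{in probability.}$$

In particular, after alignment the empirical distribution of any global optimum converges weakly to $f$.

The proof rests on the following local statement, which we prove in Section 5.

**Proposition 2 (Local rigidity).** *There are $R_*,\varepsilon_*,c,C>0$, depending only on $p\ge2$, such that the following holds for large $k$. Let $P$ be a finite Poisson process whose intensity on $B(0,R_*)$ lies within a factor $1\pm\varepsilon_*$ of $k/\omega_p$. There is an event, determined by $P\cap B(0,R_*)$ and of probability at least $1-e^{-ck}$, on which:*

*(a) Every convex $A\subset B$ contains $(\mathrm{vol}A/\mathrm{vol}B\pm0.01)3^pk$ points. Some point lies within $0.01$ of the origin. On $P\cap B$, the distance to the $k$-th neighbor is within $0.01$ of $1$.*

*(b) Every realization can be moved so that $e\le0.01$ on $P\cap B$, and $e\le C(\log k)/k$ on at least three quarters of $P\cap B$.*

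The counts in (a) have a simple consequence. Let $S$ be a similarity and let $\eta$ be small. Suppose that for a quarter of the points $x\in P\cap B$ there is an $\tilde x$ with $|\tilde x-x|\le\eta$ and $|S\tilde x-x|\le\eta$. Then

$$|Sx-x|\le C\eta(1+|x|)\qquad\text{for all }x\in\mathbb R^p. \tag{1}$$

Indeed, $|Sx-x|\le(1+\lambda(S))\eta$ at these points, and they do not fit into a slab of width $c$. So the linear part of $S-\mathrm{id}$ has norm at most $C(1+\lambda(S))\eta$. This norm is at least $|\lambda(S)-1|$, so $\lambda(S)\le2$ and (1) follows.

**Proof of Theorem 1.** Fix $M$. In Steps 1–3 we work in $B(0,2M)$, and constants may depend on $M$ and $f$. All $o(1)$ terms are deterministic and uniform in the location and the realization.

*Step 1: there are few defects.* Put $\bar r(z)=(k/(n\omega_pf(z)))^{1/p}$ and $h=\min_{|z|\le2M}\bar r(z)/(100p)$. Call a lattice point $z\in h\mathbb Z^p$ *good* if the event of Proposition 2 holds in the coordinates $(x-z)/\bar r(z)$. Let

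$$L=\Big\lfloor\min\big\{k/(\log k)^{1+1/p},\ (n/k)^{1/(2p)}\big\}\Big\rfloor,\qquad\ell=Lh.$$

The assumptions on $k$ give

$$L\to\infty,\qquad \ell\to0,\qquad L(\log k)/k\to0,\qquad kL^{p-1}/\log n\to\infty. \tag{2}$$

For $a\in\mathbb Z^p$, the *block* $Q_a$ consists of the lattice points in $\ell a+[-\ell,\ell]^p$.

Replace the sample for a moment by a Poisson process of intensity $nf$. Since $f$ is continuous and $\bar r\to0$, each $z$ is bad with probability at most $e^{-ck}$. These events are independent for lattice points that are pairwise more than $Ch$ apart. A block with at least $\varepsilon L^{p-1}$ bad points contains $j=\lceil c\varepsilon L^{p-1}\rceil$ such distant bad points. This has probability at most

$$\big((2L+1)^pe^{-ck}\big)^j\le\exp(-c\varepsilon kL^{p-1}).$$

By (2), this is smaller than every power of $1/n$ if $\varepsilon\to0$ slowly enough. There are $O(n)$ blocks, and conditioning on exactly $n$ points costs a factor $O(\sqrt n)$. So with probability tending to one, every block has $o(L^{p-1})$ bad points. We assume this from now on.

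*Step 2: cores.* Choose two points of $Q_a$ independently and uniformly, and join them by changing one coordinate at a time. The path has at most $2pL$ steps. It runs along $p$ axis-parallel lines, each uniform among the $(2L+1)^{p-1}$ lines of its direction. Hence it avoids all bad points with probability $1-o(1)$.

So there is a $z_a\in Q_a$ from which all but $o(L^p)$ points of $Q_a$ can be reached by a good path in $Q_a$ of at most $2pL$ steps. We call the set of points reachable in this way the *core* $C_a$. Cores are connected, and $C_a$ meets $C_{a'}$ whenever $|a-a'|_\infty\le1$.

*Step 3: an almost conformal map.* Take any realization. For good $z$, let $T_z^{-1}$ be the similarity that moves it as in Proposition 2(b), written in the original coordinates.

If $z,z'$ are good lattice neighbors, the balls $B(z,3\bar r(z))$ and $B(z',3\bar r(z'))$ share at least 95% of their volume. By (a) and (b), both similarities have error $O(h(\log k)/k)$ at more than a quarter of the sample points in the first ball. Now (1) gives

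$$|T_z^{-1}T_{z'}x-x|\le C\frac{\log k}{k}\,(h+|x-z|). \tag{3}$$

Put $T_a=T_{z_a}$. Composing at most $2pL$ such maps and using (2), we get

$$|T_a^{-1}T_zx-x|\le o(1)(\ell+|x-\ell a|)\qquad(z\in C_a). \tag{4}$$

Because cores meet, (4) also holds with $T_{a'}$ in place of $T_z$ when $|a-a'|$ is bounded.

Let $\theta\ge0$ be smooth and supported in $(-1,1)^p$, with integer translates summing to one. On $B(0,M)$ define $F(x)=\sum_a\theta(x/\ell-a)\,T_ax$. For $|x-\ell a|=O(\ell)$ we obtain

$$|T_a^{-1}F(x)-x|=o(\ell),\qquad\|D(T_a^{-1}F)(x)-I\|=o(1). \tag{5}$$

By (4), (5) and the contraction principle,

$$z\in C_a,\ |x-z|\le\ell\quad\Longrightarrow\quad T_zx=F(\tilde x)\ \text{ for some }\tilde x\text{ with }|\tilde x-x|=o(\ell). \tag{6}$$

We only use (6) well inside $B(0,M)$.

Now let $M=M_n\to\infty$ so slowly that the conclusions above persist, that the factor $C(\log k)/k$ in (3) tends to zero, and that $\max\bar r=o(\ell)$ and $h^{-p}=o(n)$.

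*Step 4: $F$ is almost a similarity.* Define

$$\mathrm{dev}(x,s)=\inf_T\ \sup_{y\in B(x,s)}|T^{-1}F(y)-y|/s,$$

with $T$ ranging over similarities. Fix $R$ and $0<\varepsilon\le0.01$. We claim that $\mathrm{dev}(0,R)\le\varepsilon$ for large $n$, for all samples as in Step 1 and all realizations. Suppose that this fails along a sequence.

Start from $(x,s)=(0,R)$. As long as some $x'$ with $|x'-x|\le Ms/(4R)$ has $\mathrm{dev}(x',s/2)>\varepsilon$, replace $(x,s)$ by $(x',s/2)$. All centers considered lie within $M/2$ of the origin. By (5), $\mathrm{dev}=o(1)$ at scales $O(\ell)$, so the procedure stops at a scale with $s/\ell\to\infty$. At that point $\mathrm{dev}(x,s)>\varepsilon$, while $\mathrm{dev}(x',s/2)\le\varepsilon$ for all $|x'-x|\le Ms/(4R)$.

With $T$ nearly optimal for $(x,s/2)$, put $H_n(y)=(T^{-1}F(x+sy)-x)/s$. Then $|H_n(y)-y|\le\varepsilon$ on $B(0,1/2)$. For all the above $x'$ we have $\mathrm{diam}\,F(B(x',s/2))\le3\,\mathrm{diam}\,F(B(x',s/4))$. Chaining overlapping balls shows that the $H_n$ are locally uniformly bounded.

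By (5), we may apply (QR), after a reflection if necessary. We obtain a nonconstant limit $H:\mathbb R^p\to\mathbb R^p$. It suffices to show that $H$ is a similarity, since this contradicts $\mathrm{dev}(x,s)>\varepsilon$. For $p\ge3$, $H$ is a Möbius map without a finite pole, and we are done.

For $p=2$, $H$ is entire, so it suffices to show that it is injective. If not, there are $w\ne w'$ with $H(w)=H(w')$ at which $H'$ does not vanish. Choose disjoint short segments through $w$ and $w'$ whose images cross transversally. In the original coordinates, follow each segment within distance $O(\ell)$ by a lattice path of core points, which is possible by Step 2. Consider the two polygons with vertices $T_zz$. By (6), after rescaling they converge uniformly to the two crossing arcs, so for large $n$ they intersect.

Let $z_1,z_2$ be lattice points belonging to two intersecting edges. Put $R_m=\lambda(T_{z_m})\bar r(z_m)$, with $R_1\ge R_2$, say. By (3), each of the two edges has length at most $0.02R_1$. Choose sample points $X_i$ and $X_j$ within $0.01\bar r(z_1)$ of $z_1$ and $0.01\bar r(z_2)$ of $z_2$. Proposition 2 gives

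$$|Y_i-Y_j|\le0.08R_1<0.98R_1\le\rho(X_i).$$

Thus $j\in\mathrm{kNN}(i)$, and $|X_i-X_j|=o(s)$. This is impossible because the segments are disjoint. The claim follows.

*Step 5: the sample points.* By Step 4, some similarity $T$ satisfies $|T^{-1}F(y)-y|\le2\varepsilon R$ on $B(0,R)$. Let $|X_i|\le R-1$, and suppose that the lattice point $z$ nearest to $X_i$ lies in a core. Then $T_z^{-1}Y_i$ is within $o(\ell)$ of $X_i$, and (6) yields $|T^{-1}Y_i-X_i|\le2\varepsilon R+o(1)$.

The other points of $B(0,R-1)$ lie in a union of lattice cells of total volume $o(1)$. There are only $2^{o(n)}$ unions of cells, so by Hoeffding's inequality this union contains $o(n)$ sample points with high probability. Hence

$$\Delta_n\le2\varepsilon R+\mathbb P(|X_1|>R-1)+o_P(1).$$

Choose $R$ large and then $\varepsilon$ small.

If $k/\log n\to\infty$, a union bound shows that all lattice points are good with high probability. Then every core is its whole block, and there are no exceptional points. ∎

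## 5. Local rigidity

We first show that a copy is roughly a similarity. We then improve the error to order $(\log k)/k$ by using constraints that are almost tight.

### 5.1. A coarse bound

**Lemma 3.** *For every $\varepsilon>0$ there are $R\ge3$ and $\varepsilon'\in(0,\varepsilon)$ with the following property. If $P$ is $\varepsilon'$-dense in $B(0,R)$ and $|r-1|\le\varepsilon'$, then every copy of $(P,r)$ can be moved so that $e\le\varepsilon$ on $P\cap B$.*

*Proof.* Take a sequence of counterexamples with $R\to\infty$ and $\varepsilon'\to0$. Let $x,x'\in P$ lie in a fixed bounded set, with $1/4\le|x-x'|\le3/4$. A point $z\in P$ near $x+0.9(x-x')/|x-x'|$ lies in the ball of $x$ but not in that of $x'$. Hence

$$|y(x)-y(x')|\le\rho(x),\qquad\rho(x')<|y(z)-y(x')|\le2\rho(x).$$

Normalize so that $y=0$ and $\rho=1$ at the point nearest the origin. By chaining, $y$, $\rho$ and $1/\rho$ are locally bounded, uniformly along the sequence.

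A subsequence of the graphs $\{(x,y(x),\rho(x))\}$ converges in the sense of Kuratowski to a closed set $\Gamma$, which has a nonempty compact fiber over every $x\in\mathbb R^p$. Any two elements $(x,a,b)$ and $(x',a',b')$ of $\Gamma$ satisfy

$$|x-x'|<1\Rightarrow|a-a'|\le\min(b,b'),\qquad|x-x'|>1\Rightarrow|a-a'|\ge\max(b,b'). \tag{7}$$

Let $(a(x),b(x))$ be a Borel selection from the fibers. Suppose that $|x-x'|=1$ and that the selection is approximately continuous at $x'$. Approaching $x'$ from inside and from outside the unit ball around $x$, we get from (7)

$$|a(x)-a(x')|=b(x)=b(x'). \tag{8}$$

So for every unit pair, (8) holds at $(x+v,x'+v)$ for almost every $v$.

Take an ultrafilter on $\mathbb R^p$ that contains all conull sets and all neighborhoods of $0$. Replace $(a,b)(x)$ by the limit of $(a,b)(x+v)$ along it. This is again a selection from $\Gamma$, and it satisfies (8) for all unit pairs. Thus $b$ is a positive constant, and $a/b$ is an isometry by (BQ).

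After a similarity, $\Gamma$ contains $(x',x',1)$ for every $x'$. Comparing an arbitrary $(x,a,b)\in\Gamma$ with these elements in (7) gives $a=x$ and then $b=1$. So $e\to0$ uniformly on $P\cap B$, a contradiction. ∎

### 5.2. Almost tight constraints

Fix a small $\varepsilon$, and let $k\ge2$ be so large that

$$\tau:=\varepsilon^{-4}(\log k)/k\le\varepsilon/4.$$

Put $\nu=k/\omega_p$ and $A_tg=\frac1{2\tau}\int_{t-\tau}^{t+\tau}\sigma_s*g\,ds$.

A *grid shell* is a set $\{x:||x-z|-t|\le2\tau\}$ with $z\in(\tau/p)\mathbb Z^p\cap B(0,4)$ and $t\in\tau\mathbb Z\cap[1/2,2]$. Let $\mathcal U$ be the family of unions of at most $1/(\varepsilon\tau)$ grid shells, including the empty set. For $U\in\mathcal U$ put

$$V(U)=\{x\in B:\ A_t\mathbf 1_{B\setminus U}(x)\le\sqrt\varepsilon\ \text{ for some }t\text{ with }|t-1|\le2\varepsilon\}.$$

We call a finite set $P\subset B$ *$\varepsilon$-regular* if $|\#(P\cap A)/\nu-\mathrm{vol}A|\le\varepsilon$ for all sets $A=Q\cap B\setminus U$ and $A=Q\cap V(U)$. Here $U\in\mathcal U$, and $Q$ is a dyadic cube with side in $[\varepsilon,1]$.

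We have $\log\#\mathcal U\le C(\log k)/(\varepsilon\tau)=C\varepsilon^3k$. For a Poisson process with intensity $(1\pm\varepsilon/2)\nu$, each single condition fails with probability at most $2e^{-c\varepsilon^2k}$. Hence for small fixed $\varepsilon$ and large $k$,

$$\mathbb P(P\cap B\text{ is not }\varepsilon\text{-regular})\le e^{-c\varepsilon^2k}. \tag{9}$$

The next lemma allows arbitrary radii. This lets us ignore how the nearest neighbor radii depend on the sample.

**Lemma 4.** *Consider a sequence of $\varepsilon$-regular sets $P$ with $\varepsilon\to0$, subsets $I,J\subset P$, and numbers $t_x\in[1-2\varepsilon,1+2\varepsilon]$ for $x\in I$. Suppose that the counting measures of $I$ and $J$, divided by $\nu$, converge weakly to densities $g_I,g_J$ with $\int g_I\,(\sigma*g_J)>0$. Then eventually there are $x\in I$ and $x'\in J$ with $||x-x'|-t_x|\le3\tau$.*

*Proof.* Suppose not, and pass to a subsequence without such pairs. For $x\in I$, round $(x,t_x)$ to obtain a grid shell $\Sigma_x$. It contains the shell of half-width $\tau$ with center $x$ and radius $t_x$, and is contained in that of half-width $3\tau$. So it misses $J$.

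Start with $U=\emptyset$. While some $x\in I$ has $\mathrm{vol}(\Sigma_x\cap B\setminus U)>\varepsilon\tau\,\mathrm{vol}B$, add $\Sigma_x$ to $U$. This stops within $1/(\varepsilon\tau)$ steps. At the end $U\in\mathcal U$, and $A_{t_x}\mathbf 1_{B\setminus U}(x)\le C\varepsilon$ for all $x\in I$. Thus

$$I\subset V(U),\qquad J\subset B\setminus U.$$

Along a further subsequence, $\mathbf 1_{V(U)}\to v$ and $\mathbf 1_{B\setminus U}\to g$ weakly. Regularity gives $g_I\le v$ and $g_J\le g$.

Write $\mathcal Mu=\sup_{|t-1|\le2\varepsilon}|A_tu|$. On $V(U)$ we have

$$\sigma*g\le\sqrt\varepsilon+\mathcal M(\mathbf 1_{B\setminus U}-g)+\sup_{|t-1|\le2\varepsilon}|A_tg-\sigma*g|.$$

By (SM), $\mathcal M$ is bounded on $L^4$, uniformly along the sequence. Approximating $g$ by continuous functions shows that the last term tends to zero in $L^4$.

For the middle term, split $\mathbf 1_{B\setminus U}-g$ smoothly at frequency $2^j$. By (SM), the high frequencies contribute $O(2^{-cj})$ in $L^4$. For fixed $j$, the low-frequency part tends to zero in $L^4$, because the functions are bounded, supported in $B$ and weakly null. So the middle term also tends to zero.

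Integrating over $V(U)$ gives $\int v\,(\sigma*g)=0$, which contradicts the hypothesis. ∎

### 5.3. The fine bound

**Lemma 5.** *For all sufficiently small $\varepsilon$ the following holds. Let $P$ be $\varepsilon$-regular, let $|r-1|\le\varepsilon$, and take a copy with $e\le\varepsilon$ on $P$. Then the copy can be moved so that $e\le\tau/\varepsilon$ on at least three quarters of $P$.*

*Proof.* Take counterexamples with $\varepsilon\to0$. Let $\eta$ be the infimum of the error bounds that a move can achieve on three quarters of $P$. Then $\tau/\varepsilon\le\eta\le\varepsilon$, so $\eta\to0$ and $\tau/\eta\to0$. Move the copy so as to achieve $2\eta$. Regularity implies the counts in Proposition 2(a), so by (1) we still have $\max e\to0$.

*Step 1: a limit equation.* Put

$$w(x)=(a(x),b(x))=(y(x)-x,\ \rho(x)-r(x))/\eta\in\mathbb R^{p+1}.$$

Compactify $\mathbb R^{p+1}$ by adding a sphere of directions at infinity. Along a subsequence, $\nu^{-1}\sum_{x\in P}\delta_{(x,w(x))}$ converges to $dx\,\mu_x(dw)$, where $x\in B$ and the $\mu_x$ are probability measures. At least three quarters of the mass has $|w|\le2$.

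Let $\pi$ be the measure $dx\,\sigma(du)\,\mu_x(dw)\,\mu_{x'}(dw')$, where $x'=x+u$ and $x,x'\in B$. It is symmetric under exchanging $(x,w)$ and $(x',w')$. The function

$$\Phi=\frac{\langle x'-x,\,a'-a\rangle-b}{1+|w|+|w'|}$$

extends continuously to all points at which $w$ or $w'$ is finite. We claim that it vanishes at every such point in the support of $\pi$.

For $x,x'\in P$ with $||x-x'|-r(x)|\le7\tau$, expanding the squares gives

$$|y(x')-y(x)|^2-\rho(x)^2=2\eta\,(1+|w|+|w'|)\,(\Phi+o(1)). \tag{10}$$

Suppose that $\Phi>c$ on an open product neighborhood $O\times O'$ of a point of the support. Let $I$ and $J$ consist of the $x\in P$ with $(x,w(x))$ in $O$ and in $O'$, respectively. Their subsequential limit densities satisfy $\int g_I(\sigma*g_J)\ge\pi(O\times O')>0$. Lemma 4 with $t_x=r(x)-4\tau$ yields a pair in $I\times J$ with $r(x)-7\tau\le|x-x'|<r(x)$. For this pair the left side of (10) is at most zero, a contradiction. The case $\Phi<-c$ is the same with $t_x=r(x)+4\tau$.

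*Step 2: the limit is a finite function.* A bounded measurable function on $B$ that takes equal values at almost every unit pair is almost everywhere constant. To see this, mollify it, and note that any two points of an open ball of radius greater than $t$ are joined inside the ball by steps of length $t$.

Suppose that $w'$ is finite and that $w$ is infinite with direction $(a,b)$. Then $\Phi=-\langle u,a\rangle-b$, which is nonzero for $\sigma$-almost every $u$. So this case has $\pi$-measure zero, and by symmetry so has the reverse case. The function $q(x)=\mu_x(\mathbb R^{p+1})$ therefore satisfies $q(x)=q(x')\in\{0,1\}$ at almost every unit pair. It is constant and not zero, so $q=1$.

Now $\langle u,a\rangle+b=\langle u,a'\rangle$ holds $\pi$-almost everywhere. Given $(x,u)$, the two sides are independent, so both are constant. For $u$ in any set of positive measure, the vectors $(u,1)$ span $\mathbb R^{p+1}$. Hence $\mu_x$ is a point mass, say at $(\bar a(x),\bar b(x))$.

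By symmetry, $\bar b(x)=\bar b(x')$ at almost every unit pair, so $\bar b$ is constant. The field $v(x)=\bar a(x)-\bar bx$ satisfies

$$\langle x-x',\,v(x)-v(x')\rangle=0\qquad\text{for almost every unit pair in }B. \tag{11}$$

*Step 3: $v$ is bounded.* Let $c_0=\inf_B\sigma*\mathbf 1_B>0$ and $E=\{x\in B:|v(x)|>t\}$. The measure $\sigma*\sigma$ is absolutely continuous, so for large $t$ we have $\sigma*\sigma*\mathbf 1_E\le c_0^2/4$ everywhere. Let $E'=\{x\in B:\sigma*\mathbf 1_E(x)>c_0/2\}$.

For almost every $x\in B\setminus E'$, (11) gives $|\langle u,v(x)\rangle|\le t$ on a set of directions of measure at least $c_0/2$. So $|v(x)|\le Ct$ there. By Markov's inequality, $\sigma*\mathbf 1_{E'}\le c_0/2$ everywhere. The same argument then gives $|v|\le C^2t$ almost everywhere.

*Step 4: $v$ is an infinitesimal rigid motion.* Such motions form a finite-dimensional space, and mollification preserves (11) on a slightly smaller ball. So we may assume that $v$ is smooth. Then

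$$\langle x-x',v(x)-v(x')\rangle=\tfrac12\kappa(x,x')(|x-x'|^2-1)$$

with $\kappa$ smooth and symmetric. Let $W$ be the symmetric part of $Dv$. At a unit pair put $u=x-x'$, and let $t\perp u$ be a unit vector. Differentiating once in direction $u$ gives the first identity below. Differentiating in both $x$ and $x'$ in direction $t$ gives the second:

$$u^TW(x)u=u^TW(x')u=\kappa,\qquad t^T\big(W(x)+W(x')\big)t=\kappa.$$

Summing over an orthonormal basis,

$$\mathrm{tr}\,W(x)+\mathrm{tr}\,W(x')=(p+1)\,u^TW(x)u. \tag{12}$$

The right side is even in $u$. So $\mathrm{tr}\,W$ takes equal values at points at distance two, and hence equals a constant $T$. Now (12) gives $W=\frac{2T}{p+1}I$. Taking traces and using $p\ge2$, we get $T=0$. Thus $W=0$, and $v(x)=v_0+Ax$ with $A$ skew-symmetric.

*Step 5: contradiction.* We have shown that $w(x)=(v_0+Ax+\bar bx,\ \bar b)+o(1)$ for all but a vanishing fraction of $P$. Move the copy by the inverse of the similarity $x\mapsto e^{\eta(A+\bar bI)}x+\eta v_0$. Since $r\to1$, the error becomes $o(\eta)$ at these points. This contradicts the definition of $\eta$. ∎

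**Proof of Proposition 2.** Fix a small $\varepsilon$ and take $R,\varepsilon'$ from Lemma 3. Put $R_*=R+2$, and choose $\varepsilon_*$ much smaller than $\varepsilon'$. The event consists of three requirements:

- $P\cap B$ is $\varepsilon$-regular.
- $P\cap B(0,R)$ is $\varepsilon'$-dense in $B(0,R)$.
- Every ball centered in $B(0,R)$ contains at most $k$ points if its radius is $1-\varepsilon'$, and more than $k$ points if its radius is $1+\varepsilon'$.

The last two follow from Poisson tail bounds for a fixed finite family of balls. Together with (9), this gives probability at least $1-e^{-ck}$.

Part (a) follows, since convex subsets of $B$ are approximated uniformly by unions of small dyadic cubes. For (b), apply Lemma 3 to $P\cap B(0,R)$ and then Lemma 5 to $P\cap B$. By (1), the second move leaves $e\le C(\varepsilon+\tau/\varepsilon)\le0.01$ throughout $P\cap B$. ∎

## 6. Choice of k: the exponent is optimal

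Let $\iota(x)=x/|x|^2$. We use the identity $|\iota(x)-\iota(x')|=|x-x'|/(|x||x'|)$.

**Theorem 6 (Inconsistency of LOE).** *Let $p\ge2$ and let $f$ be a finite mixture of nondegenerate Gaussians on $\mathbb R^p$. Let $1\le k\le(\log n)^\beta$ with $0<\beta<1/p$. For every $\varepsilon>0$, with probability tending to one there is a realization $Y$ such that*

$$|Y_i-\iota(X_i)|\le\varepsilon\qquad\text{whenever }|X_i|\ge\varepsilon.$$

*Consequently, $\mathbb P(\Delta_n\ge c)\to1$ for some $c>0$.*

*Proof.* For the last assertion, take three small balls around $u$, $2u$ and $4u$, where $|u|=1$. The distances between consecutive centers are $1$ and $2$, and after inversion they are $1/2$ and $1/4$. So under any similarity, all sample points in one of the balls have error at least $0.01$.

For the construction, put $K=(\log n)^\beta$. Choose $\gamma\in(0,1/2)$ with $p\beta(1+\gamma)<1$, and set

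$$\alpha=\gamma/100,\qquad r_0=(K/n)^{1/p},\qquad R_0=K^{1+\gamma}r_0,\qquad R_1=R_0+K^\gamma r_0.$$

The *mass* of a set is the integral of $nf$ over it.

*Step 1: an empty crack.* For $|z|\le1/\log n$, the *crack* $\{R_0\le|x-z|\le R_1\}$ has mass of order $K^{p(1+\gamma)}=o(\log n)$. It is empty with probability $n^{-o(1)}$, and there are $n^{1-o(1)}$ disjoint cracks of this form. Given a constant $A$, choose some of them whose probabilities of being empty sum to a number in $[A,A+1]$. These events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability at least $1-1/A$.

We show that, conditionally on a given crack being empty, inversion about its center can be repaired to a realization with probability $1-o(1)$, uniformly in $z$. The total failure probability is then at most $1/A+(A+1)o(1)$, which suffices.

So move the origin to $z$ and condition on the crack being empty. The points are i.i.d., with density between $f$ and $2f$ off the crack. Call them *inner* or *outer* according to their side of the crack.

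*Step 2: local scales.* The function $V=-\log f$ is of order $|x|^2$ at infinity. It satisfies $|\nabla V|\le C(1+|x|)$ and $\langle x,\nabla V\rangle\ge c|x|^2-C$. Hence with high probability all outer points lie in

$$\Omega=\{x:|x|>R_1,\ nf(x)\ge(\log n)^{-p}\}\subset B(0,C\sqrt{\log n}).$$

Within distance one of $\Omega$ we have $|\nabla V|\le G:=C\sqrt{\log n}$.

Let $m_x(t)$ be the mass of $B(x,t)$. For $x\in\Omega$ define $s=s(x)$ by $m_x(s)=K(|x|/s)^\alpha$, and put

$$N(x)=|x|/s(x),\qquad\tau(x)=s(x)N(x)^{\alpha-1}.$$

We need four facts about $x,x'\in\Omega$.

**(i)** *We have $s(x)\le C(\log\log n)/G$ and $N(x)\ge K^{1+\gamma/2}$. If $N(x)\le K^{2+\gamma}$, then $|x|=o(K^3r_0)$. The ball $B(x,s(x))$ misses $B(0,R_0)$.*

For $|x|\le1$ we have $s\asymp r_0N^{\alpha/p}$ and $|x|\asymp r_0N^{1+\alpha/p}$, and all claims follow. If $|x|>1$ and $nf(x)\ge\sqrt n$, then $s\le(\log n)^{-2}$. Otherwise $|x|\ge cG$. In that case, moving radially inward by $C'(\log\log n)/G$ multiplies $f$ by at least $(\log n)^{cC'}$. For large $C'$, the ball of radius $1/G$ at the new location already has mass exceeding $K(G|x|)^\alpha$, which bounds $s$. In both cases with $|x|>1$ we get $N\ge c\log n/\log\log n>K^{2+\gamma}$.

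**(ii)** *For every $t$, the shell $\{y\in B(x,s(x)):||y-x|-t|\le\tau(x)\}$ has mass at most $C(\log\log n)KN(x)^{2\alpha-1}=o(1)$.*

Differentiating $m_x(t)=t^p\int_{|y|\le1}nf(x+ty)\,dy$ gives $m_x'(t)\le(p/t+G)m_x(t)$. Also $m_x(t)\asymp nf(x)t^p$ for $t\le1/G$. So $m_x'(t)\le C(1/s+G)m_x(s)$ for $t\le s$. Now use (i).

**(iii)** *If $|x-x'|\le s(x)$, then $s(x')$ and $s(x)$ agree up to a factor $C\log\log n$, and so do $N(x')$ and $N(x)$.*

We have $|x'|\asymp|x|$. If $s(x)\le1/G$, then $f(x')\asymp f(x)$, and the defining equation gives $\min\{s(x'),1/G\}\asymp s(x)$. If $s(x)>1/G$, then $x'$ lies in a ball of radius $1/G$ inside the closure of $B(x,s(x))$. Thus $nf(x')G^{-p}\le CK(G|x|)^\alpha$, which gives $s(x')\ge c/G$. In both cases (i) finishes the proof.

**(iv)** *For a large constant $b$, $\int_\Omega N^{-b}\,nf\to0$.*

The part of $\Omega$ with $|x|\in[T,2T]$ and $N(x)\in[N,2N]$ is covered by $CN^p$ balls $B(x,s(x))$. So it has mass at most $CKN^{p+\alpha}$. Sum over dyadic $N\ge K$ and over $O(\log n)$ dyadic values of $T$.

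*Step 3: a likely event.* Let $r_i$ be the distance from $X_i$ to its $k$-th neighbor, and let $Z=\{R_1<|x|\le K^3r_0\}$. With probability tending to one, the following hold.

**(E1)** Outer points lie in $\Omega$ and have $r_i\le s(X_i)-\tau(X_i)$. Inner points have $r_i<R_1-R_0$.

**(E2)** If $D$ is the intersection of $Z$ with a difference of two balls, then $D$ contains between $cn\,\mathrm{vol}D-K^\alpha$ and $Cn\,\mathrm{vol}D+K^\alpha$ sample points.

For (E1), note that by (ii) the ball $B(x,s-\tau)$ has mass at least $cKN^\alpha$ off the crack. If the ball meets the crack, use its outward half. The failure probability at $x$ is thus at most $\exp(-cKN^\alpha)$, and (iv) applies. The expected number of inner points is $K^{O(1)}$, and each fails with probability at most $\exp(-cK^{1+p\gamma})$. For (E2), condition on the number of points in $Z$, which is of order $K^{3p+1}$, and apply (VC).

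By (E1) and (i), no edge of the graph crosses the crack.

*Step 4: near-ties form small clusters.* Call distinct outer indices $(i,j,l)$ a *critical triple* if $j$ is the $k$-th neighbor of $i$ and $||X_i-X_l|-r_i|\le\tau(X_i)$. We call $i$ its *center* and $j,l$ its *partners*. A *cluster* is a connected component of the resulting hypergraph on the outer indices. We show that, for a large even constant $q$, with high probability all clusters have hypergraph diameter less than $q$.

Condition on $X_1=x_0\in\Omega$, and write $N=N(x_0)$. Suppose that (E1) and (E2) hold and that some index has distance $q$ from index 1. A shortest path gives critical triples $e_1,\dots,e_q$. With $e_0=\{1\}$, consecutive members of this list meet and all others are disjoint.

Put $\Lambda=(\log\log n)^{3q}=N^{o(1)}$. By (iii), all points involved lie in

$$\Omega_0=\{x\in\Omega:\ |x-x_0|\le\Lambda s(x_0),\ \ \Lambda^{-1}\le s(x)/s(x_0)\le\Lambda\}.$$

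This set is covered by $C\Lambda^{2p}$ balls $B(x,s(x))$, so its mass is at most $KN^{2\alpha}$. For centers in $\Omega_0$, the shells in (ii) have mass at most $\Sigma:=KN^{3\alpha-1}$. We bound the probability of such a path in two cases.

*Case $N>K^{2+\gamma}$.* The triples $e_2,e_4,\dots,e_q$ are disjoint and avoid index 1. Fix their centers $i$ and their indices $l$, and delete the $q/2$ points $X_l$. In the remaining sample, each $j$ has rank between $k-q/2$ and $k$ among the neighbors of its center. Given the remaining sample, each $X_l$ must therefore fall into one of at most $q$ specified shells. Summing over the indices, the probability is at most

$$(CKN^{2\alpha}\Sigma)^{q/2}\le N^{-\gamma q/10},$$

because $K^2\le N^{1-\gamma/3}$.

*Case $N\le K^{2+\gamma}$.* By (i), all balls considered below lie within distance $o(K^3r_0)$ of the origin. Fix all indices in the path, and call the other sample points the *background*. For $x,x'\in\Omega_0$, write $x\to x'$ if $|x-x'|\le s(x)$ and the closed ball $B(x,|x-x'|)$ contains $k\pm2K^\alpha$ background points. By (ii) and (E2), each center in the path has this relation to both of its partners.

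Condition on the background. We may assume that it satisfies the lower bound of (E2) with $2K^\alpha$ in place of $K^\alpha$. We claim that for every $x\in\Omega_0$,

$$\text{the sets }\{x':x\to x'\}\text{ and }\{x':x'\to x\}\text{ have mass at most }CK^\alpha. \tag{13}$$

If two nested balls both contain $k\pm2K^\alpha$ background points, their difference meets $Z$ in volume at most $CK^\alpha/n$. For balls centered at $x$, this proves the first claim.

For the second, fix a unit vector $u$. The balls $B_t=B(x+tu,t)$ are nested, and

$$\frac d{dt}\mathrm{vol}(B_t\cap Z)=p\omega_pt^{p-1}\int\mathbf 1_Z(x+tu+tv)\,(1+\langle u,v\rangle)\,\sigma(dv).$$

If $x+tu\in Z$, the hemisphere facing away from the origin lies in $Z$, and the derivative is at least $ct^{p-1}$. So the integral of $t^{p-1}$ over $\{t:x+tu\to x\}$ is at most $CK^\alpha/n$. Integrating over $u$ proves (13).

Each $e_a$ has one or two vertices that are not in $e_{a-1}$. If it has only one, then $e_{a+1}$ has two, since it avoids $e_{a-1}$. As $e_1$ has two, at least $q/2$ triples have two new vertices.

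Integrate over the positions of the new vertices, starting with the last triple. A single new vertex is related by $\to$, in one direction, to an old vertex, and contributes at most $CK^\alpha$. Of two new vertices, one is so related to the old vertex and the other is a partner confined to a shell. Together they contribute at most $CK^\alpha\Sigma$. There are boundedly many intersection patterns, so the probability is at most

$$CK^{\alpha q}\Sigma^{q/2}\le N^{-\gamma q/10},$$

because $K\le N^{1-\gamma/3}$.

By (iv), for large $q$ these bounds sum to $o(1)$ over all starting points. So with high probability, the cluster of every outer $X_i$ lies within distance $\Lambda s(X_i)$ of it.

*Step 5: the realization.* In each cluster choose a base point. The first-order Taylor polynomial of $\iota$ at that point is a similarity. Apply it to the whole cluster, and call the images $Y_i$.

Write $s_i,N_i,\tau_i$ for the values at $X_i$. Taylor's theorem gives $|Y_i-\iota(X_i)|\le C\Lambda^2s_i^2/|X_i|^3$. Hence $Y_i=\iota(X_i')$, where

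$$|X_i'-X_i|\le C\Lambda^2s_i^2/|X_i|=\tau_iN_i^{-\alpha+o(1)}. \tag{14}$$

For outer $i,l$ put $d_{il}=|X_i-X_l|$. If $d_{il}\le\max\{2s_i,s_l\}$, then either (iii) applies or $s_l\le2s_i$, and (14) gives $|X_l'-X_l|=o(\tau_i)$. Otherwise $|X_l'-X_l|\le d_{il}/2$ and $d_{il}>2s_i$. In every case,

$$|X_i'-X_l'|\ge\min\{d_{il},s_i\}-o(\tau_i).$$

Consider a constraint $(i,j,l)$ of $(\star)$ among outer points. If $d_{il}-d_{ij}\le\tau_i$, both distances are within $\tau_i$ of $r_i$. The three points then lie in one cluster, and its similarity preserves the constraint.

Otherwise put $d=d_{ij}+\tau_i/2$ and $t=|X_i'|$. By (E1) and the preceding bounds, $|X_i'-X_j'|\le d-\tau_i/4$ and $|X_i'-X_l'|\ge d$. The identity for $\iota$ gives

$$|Y_i-Y_j|\le\frac{d-\tau_i/4}{t(t-d)}<\frac{d}{t(t+d)}\le|Y_i-Y_l|.$$

The middle inequality holds because $\tau_it\asymp s_i^2N_i^\alpha$ is much larger than $d^2$.

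Finally, translate all inner points by one very long vector. No edge crosses the crack, so all remaining constraints hold. Since $z\to0$ and the bound in (14) tends to zero uniformly, $Y$ has the stated form. ∎

**Bounded support.** Suppose instead that $f$ is supported on a convex body and is bounded above and away from zero there. Place the origin outside the body and let $K$ be any power of $\log n$. No crack is needed. With $\Omega$ equal to the body, we have $m_x(t)\asymp nt^p$ for small $t$ and $N\ge n^c$, so (ii)–(iv) and (E1) are immediate. Only the first case of Step 4 occurs, and Step 5 again gives an inverted realization. So Theorem 1 would be false without an assumption on the support.

## 7. Conclusion and discussion

For continuous, everywhere positive densities in dimension $p\ge2$, unordered lists of $(\log n)^{1/p}\log\log n$ neighbors force every optimum of LOE to reproduce the geometry and the distribution of the data. For Gaussian mixtures the exponent $1/p$ is exact.

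Several questions remain. Theorem 1 uses compactness and gives no rate of convergence. The factor $(\log n)^{o(1)}$ in the threshold is not determined, and densities with heavier tails may need fewer neighbors. Our results also concern global optima in the true dimension. They do not show that a descent method finds one.
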